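# The Exact Sample Complexity of Learning Preferential Attachment Graphs Under Partial Observability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear diffusion process with Laplacian weights runs over a Bollobás-Riordan graph with $N$ nodes. A fixed fraction of the nodes is probed, and their subgraph must be recovered from their signals. Cirillo, Matta and Sayed proved that a regularized Granger estimator succeeds when the number of samples grows faster than $N\log N$. We determine the information-theoretic threshold, with its constant, for every choice of the probed nodes. It equals $(\sigma^\star)^2(1-\rho^2)\gamma^{-2}N\log N$, where $\rho$ is the stability parameter, $\gamma$ is the random identifiability gap, and $\sigma^\star$ is explicit. Depending on how the arrivals of probed and latent nodes interleave, $\sigma^\star$ takes every value from $2$ to $1+\sqrt2$. Above the threshold, a polynomial-time rule based on the non-regularized Granger estimator succeeds. Below it, every estimator fails. For approximate recovery we prove an all-or-nothing transition, with $\sigma^\star$ replaced by $1$ for every probed subset.**

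***Index Terms*—Graph learning, preferential attachment, partial observability, Granger estimator, sharp threshold.**

## I. INTRODUCTION

How long must some nodes of a network be observed before the edges among them can be identified? We study this question when signals diffuse linearly over the network and the remaining nodes are latent.

For Erdős-Rényi graphs, consistent learning under partial observability was established in [2], [3], [4]. Cirillo, Matta and Sayed [1] treated Bollobás-Riordan preferential attachment graphs, which have hubs and dependent edges. Their final guarantee [1, Th. 3] is that a regularized Granger estimator recovers the probed subgraph from $\omega_NN\log N$ samples, for any $\omega_N\to\infty$. They give no lower bound. They also leave open the sample complexity of the non-regularized estimator, and the effect of tolerating a fraction of wrong edges. Related work covers latent networks that grow during the observation [5] and an unbiased estimator for symmetric matrices [6]. To our knowledge, the guarantee in [1] remains the best available for its model.

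Lower bounds for linear network dynamics appear in [7], [8], for systems in which every node is measured. Sharp thresholds are known when each candidate edge carries an independent observation. A sum of two square roots governs Gaussian variable selection [9], local exchanges of edges govern the recovery of a hidden Hamiltonian cycle [10], and all-or-nothing transitions hold for many hidden sparse graphs [11]. These results guide our analysis. They do not apply directly, since our observations are dependent, the diagonal of the combination matrix carries information on the degrees, and part of the graph is hidden.

This work makes three contributions in the setting of [1, Th. 3]. First, we find the exact recovery threshold for every sequence of probed subsets, and attain it with the non-regularized Granger estimator (Theorem 1). Second, we obtain the optimal success probability and show that the diverging factor $\omega_N$ is necessary for consistency (Corollary 1). Third, we find the threshold for approximate recovery (Theorem 2). The converse proofs use degree-preserving switchings, a classical device (see, e.g., [12]), which we route through latent nodes.

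*Notation.* The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A set used as a subscript selects a subvector or a submatrix. Positive constants $c,C$ do not depend on $N$ and may change between occurrences. We write $a\preceq b$, or $b\succeq a$, if $a\le b\log^CN$ for large $N$. "With high probability" (w.h.p.) means with probability tending to one. We set

$$\langle x\rangle=\sqrt{\log x/\log N},\qquad \delta=(\log N)^{-1/4}.$$

Note that $N^{-c\delta^2}$ vanishes faster than any power of $1/\log N$.

## II. GRAPH LEARNING UNDER PARTIAL OBSERVABILITY

### A. Diffusion With a Laplacian Combination Matrix

Let $G=[g_{kl}]$ be the adjacency matrix of a simple graph on $\{1,\dots,N\}$, with degrees $d_k$ and maximal degree $\Delta$. We also identify $G$ with its edge set. For fixed $\rho\in(0,1)$ and $\lambda\in(0,1]$, the combination matrix is

$$A=D+\theta G,\qquad \theta=\frac{\rho\lambda}{1+\Delta},\qquad D=\operatorname{diag}(a_k),\quad a_k=\rho-\theta d_k .$$

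Thus $0\le a_k\le\rho$ and $\|A\|\le\rho$. Given the graph, the signals form the stationary process

$$y_i=Ay_{i-1}+x_i,$$

where the $x_i$ are independent standard Gaussian vectors. This is Assumption 1 of [1]. We will use

$$r_k=\frac1{1-a_k^2},\qquad \phi_k=\frac{1+(1-\rho^2)r_k}{2}\in\Big[1-\frac{\rho^2}2,\,1\Big].$$

### B. Partial Observability

The probed subset $\mathcal S=\mathcal S_N$ is deterministic, with $|\mathcal S|/N\to\xi\in(0,1)$. Its complement $\mathcal L$ is latent. An estimator $\widehat G$ of $G_{\mathcal S}$ is a function of $\mathbf y=([y_i]_{\mathcal S})_{i=1}^T$. It may also depend on $N$, $\mathcal S$ and the fixed parameters of the model.

### C. Granger Estimator

The non-regularized Granger estimator is $\widehat A=[\widehat a_{kl}]=\widehat R_1\widehat R_0^{-1}$, where

$$\widehat R_0=\frac1T\sum_{i=1}^T[y_iy_i^\top]_{\mathcal S},\qquad \widehat R_1=\frac1{T-1}\sum_{i=2}^T[y_iy_{i-1}^\top]_{\mathcal S}.$$

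Let $\widehat r_k=[\widehat R_0]_{kk}$ and $\nu=\sqrt{(1-\rho^2)(\log N)/T}$. We assign *scores* to pairs and to nodes:

$$z_{kl}=\frac{\widehat r_l\,\widehat a_{kl}+\widehat r_k\,\widehat a_{lk}}{\nu(\widehat r_k+\widehat r_l)},\qquad z_k=\frac1\nu\Big(\rho-\frac{[\widehat R_1]_{kk}}{\widehat r_k}\Big).\tag{1}$$

## III. BOLLOBÁS-RIORDAN MODEL

### A. Attachment Rule

Fix an integer $\eta\ge1$. Nodes arrive in the order $1,2,\dots$, so smaller labels are *older*. Each node has $\eta$ *slots*. At step $i=\eta(n-1)+j$, slot $j$ of node $n$ selects a target $v(n;j)\le n$, and the corresponding edge is added. The selection rule is

$$\mathbb P[v(n;j)=k\mid\text{past}]=\frac{\text{current degree of }k+\mathbb I(k=n)}{2i-1}.\tag{2}$$

Degrees in (2) count multiplicities, and count loops twice. The graph $G$ is obtained by deleting loops and merging parallel edges. Each node therefore has at most $\eta$ older neighbors. For $k<n$, we say that the pair $nk$ lies in *row* $n$ and *column* $k$.

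### B. Maximal Degree and Signal-to-Noise Ratio

By [1, Lemma 2], $\Delta/\sqrt N$ converges in probability to a positive finite random variable $\mu$. Hence $\sqrt N\theta$ converges to the identifiability gap $\gamma=\rho\lambda/\mu$. Unless stated otherwise, we assume

$$\frac T{N\log N}\to\tau\in(0,\infty),\qquad\text{so that}\qquad \sigma\triangleq\frac\theta\nu\xrightarrow{\ \mathrm p\ }\gamma\sqrt{\frac\tau{1-\rho^2}}.\tag{3}$$

The score of a connected pair will turn out to be $\sigma$ plus noise.

## IV. SHARP THRESHOLDS AND OPTIMALITY OF THE GRANGER ESTIMATOR

### A. The Threshold

For $n,k\in\mathcal S$, let

$$s_n^+=|\mathcal S\cap[n,N]|,\qquad \ell_n^-=1+\sum_{h\in\mathcal L,\,h<n}\sqrt{n/h},$$

$$s_k^-=|\mathcal S\cap[1,k]|,\qquad \ell_k^+=1+|\mathcal L\cap(k,N]|.$$

Define

$$\sigma_{\rm row}=\max_{n\in\mathcal S}\big\{\langle s_n^+\rangle+\langle s_n^+\ell_n^-\rangle\big\},\qquad \sigma_{\rm col}=\max_{k\in\mathcal S}\frac{\langle s_k^-\sqrt{N/k}\,\rangle+\langle s_k^-\ell_k^+\rangle}{\sqrt{\phi_k}},$$

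$$\sigma^\star=\min\{\sigma_{\rm row},\sigma_{\rm col}\}.\tag{4}$$

### B. Decision Rules

Let $m_{\mathcal S}$ be the $\lceil|\mathcal S|/2\rceil$-th oldest probed node, and define $m_{\mathcal L}$ likewise. The estimator $\widehat G^\star$ uses one of two rules.

*Row rule, used if $m_{\mathcal S}<m_{\mathcal L}$.* In each row $n$, accept the pairs whose score exceeds $\langle s_n^+\ell_n^-\rangle+2\delta$. If there are more than $\eta$, keep the $\eta$ largest.

*Column rule, used if $m_{\mathcal L}<m_{\mathcal S}$.* Let $\widehat\phi_k=(1+(1-\rho^2)\widehat r_k)/2$. A pair $nk$ in column $k$ is a *candidate* if

$$\widehat\phi_k^{1/2}z_{nk}>\langle s_k^-\ell_k^+\rangle+2\delta .$$

If $k<m_{\mathcal L}$, accept all candidates. Otherwise sort them by decreasing score, and accept the $j$-th if

$$z_{nk}>\tfrac32\qquad\text{or}\qquad 2z_{nk}+z_k-\widehat\sigma\,(\eta+j-1)>\tfrac72.\tag{5}$$

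Here $\widehat\sigma=\sum_{k\in\mathcal V}z_k/\bar d(\mathcal V)$ with $\mathcal V=\mathcal S\cap(m_{\mathcal L},N]$. The number $\bar d(\mathcal V)$ is the expected total multigraph degree of $\mathcal V$, computable from recursion (8) below.

### C. Main Results

**Theorem 1 (Sharp Threshold for Exact Recovery).** *Assume (3), consider any probed subsets with $|\mathcal S|/N\to\xi\in(0,1)$, and fix $\varepsilon>0$.*

*i) The estimator $\widehat G^\star$ satisfies $\mathbb P[\widehat G^\star\ne G_{\mathcal S},\ \sigma\ge\sigma^\star+\varepsilon]\to0$.*

*ii) Every estimator satisfies $\mathbb P[\widehat G=G_{\mathcal S},\ \sigma\le\sigma^\star-\varepsilon]\to0$.*

*iii) W.h.p., $2-\varepsilon\le\sigma^\star\le1+\sqrt2+\varepsilon$. The rule that accepts all pairs with $z_{kl}>\sqrt2+2\delta$ satisfies i) with $1+\sqrt2$ in place of $\sigma^\star$.*

*Proof:* See Appendices D and F. ∎

By (3), the critical number of samples is

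$$T^\star=(\sigma^\star)^2\,\frac{1-\rho^2}{\gamma^2}\,N\log N .$$

Formula (4) has a simple interpretation. Separating $N$ edges from $N^2$ pairs by one threshold requires $\sigma>\langle N\rangle+\langle N^2\rangle=1+\sqrt2$. If the number of edges in each row, or in each column, is known, ranking suffices, and this requires only $\sigma>2$. The attachment rule fixes the count in row $n$, unless $n$ has an older latent neighbor. The self-weight $a_k$ gives a noisy count for column $k$, unless $k$ has a younger latent neighbor. The quantities $\ell_n^-$ and $\ell_k^+$ measure how often these exceptions occur.

**Corollary 1 (Optimal Success Probability).** *If $\sigma^\star$ converges in probability to a constant $\sigma_0$, then*

$$\sup_{\widehat G}\mathbb P[\widehat G=G_{\mathcal S}]\to\mathbb P\Big[\mu^2<\frac{\rho^2\lambda^2\tau}{(1-\rho^2)\sigma_0^2}\Big]$$

*at every continuity point $\tau$ of the right-hand side. For any probed subsets as in Theorem 1, and without assuming (3), consistent learning is possible if and only if $T/(N\log N)\to\infty$.*

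*Proof:* The limit follows from Theorem 1 and (3). Sufficiency in the second claim is [1, Th. 3]. For necessity, suppose $T\le\tau N\log N$ along a subsequence. Extra samples can be ignored, so Theorem 1 bounds the success probability there by $\mathbb P[\gamma^2\tau\ge1-\rho^2]+o(1)$. This probability is below one because $\mu$ is unbounded. Indeed, by [14, Th. 17], recalled in [1, Eqs. (53)–(54)], $\mu$ dominates $2\eta\sqrt{p_\eta}$, where $p_\eta$ is the $\eta$-th point of a Poisson process of rate $\eta$. ∎

For approximate recovery, let $\operatorname{err}(\widehat G)=|\widehat G\triangle G_{\mathcal S}|/|G_{\mathcal S}|$. The empty graph has error one.

**Theorem 2 (All-or-Nothing Transition).** *Under the assumptions of Theorem 1:*

*i) The rule that accepts all pairs with $z_{kl}>1+2\delta$ satisfies $\mathbb P[\operatorname{err}>\varepsilon,\ \sigma\ge1+\varepsilon]\to0$.*

*ii) Every estimator satisfies $\mathbb P[\operatorname{err}<1-\varepsilon,\ \sigma\le1-\varepsilon]\to0$.*

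*Proof:* See Appendix G. ∎

## V. ILLUSTRATIVE EXAMPLES

Evaluating (4) gives the following values, up to $o(1)$.

| Probed subset | $\sigma^\star$ |
|---|---|
| Evenly spread over $\{1,\dots,N\}$ | $1+\sqrt2$ |
| The oldest $\xi N$ nodes | $2$ |
| The youngest $\xi N$ nodes | $2$ |
| The oldest $\xi N$ nodes except node 1 | $1+\sqrt{3/2}$ |
| The oldest $\xi N$ and the youngest $N^b$ nodes, $0<b<1$ | $\max\{2,\sqrt b+\sqrt{1+b}\}$ |
| The youngest $\xi N$ nodes and node 1 | $\max\{2,(1+2^{-1/2})/\sqrt{\phi_1}\}$ |

The fraction $\xi$ does not appear, whereas a single node can matter. When the oldest nodes are probed, hiding node 1 raises $T^\star$ by about 24%. The fifth example produces every intermediate value of $\sigma^\star$. In the last one, $\sigma^\star$ depends on the random degree of node 1.

## VI. CONCLUSION

We replaced the sufficient condition of [1] by matching achievability and converse results for every probed subset. Unlike the clustering procedure in [1], our rules use $\rho$, and $\widehat G^\star$ also uses $\eta$ and the arrival labels of the probed nodes. The labels are unnecessary when $\sigma^\star=1+\sqrt2$ and for approximate recovery. We have not treated non-Gaussian inputs or the cases $\xi\in\{0,1\}$.

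## APPENDICES

Appendix A concerns the graph, and Appendices B and C analyze the scores. Appendix D proves achievability in Theorem 1. Appendix E develops the switchings, which give the converse in Appendix F and Theorem 2 in Appendix G.

## APPENDIX A: USEFUL RESULTS ON BOLLOBÁS-RIORDAN GRAPHS

A node $k$ is a *hub* if $k\le\log^{10}N$. A node is *clean* if its $\eta$ targets are distinct and older than itself. Row $n\in\mathcal S$ is *open* if $n$ is unclean or has an older latent neighbor. Column $k\in\mathcal S$ is *open* if $k<m_{\mathcal L}$, or $k$ is unclean, or $k$ has a younger latent neighbor.

**Lemma 1 (Graph Properties).** *The following hold w.h.p.*

*a) For all $k$, $d_k\le C\sqrt{N/k}\,\log^2N$. Any two nodes have $\preceq1$ common neighbors.*

*b) There are $\preceq1$ unclean nodes.*

*c) Each of the following sums is $\preceq1$:*

$$\sum_{n\in\mathcal S}\ \sum_{\text{hubs }k<n}\frac{g_{nk}}{\sqrt{s_n^+}},\qquad \sum_{\text{open rows }n}\frac n{s_n^+\ell_n^-},\qquad \sum_{\text{open columns }k}\frac N{s_k^-\ell_k^+}.$$

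*d) Let $\mathcal U,\mathcal V$ be deterministic sets with $\max\mathcal V<\min\mathcal U$ and $\kappa\triangleq|\mathcal U|\sum_{k\in\mathcal V}(kN)^{-1/2}\ge N^c$. Then $\succeq\kappa$ clean nodes of $\mathcal U$ have a neighbor in $\mathcal V$. For a given $\mathcal U$, this holds simultaneously for all such $\mathcal V$ consisting of one hub.*

*e) For a deterministic set $\mathcal V$, $\sum_{k\in\mathcal V}d_k=\bar d(\mathcal V)+O(N^{2/3})$.*

*Proof:* We use the representation of Bollobás and Riordan [13], writing uniform order statistics through a Poisson process. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and $\Gamma_0=0$. Give node $k$ the interval $(\Gamma_{\eta(k-1)}^{1/2},\Gamma_{\eta k}^{1/2}]$. Given $\Gamma$, step $i$ independently draws a uniform point of $(0,\Gamma_i^{1/2}]$ and selects the node owning it. The resulting targets have law (2).

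W.h.p., all $i\le\eta N$ satisfy $\Gamma_i-\Gamma_{i-1}\le2\log N$ and $i/\log N\le\Gamma_i\le i\log N$. On this event,

$$\mathbb P[v(n;j)=k\mid\Gamma]\le\frac{2\eta\log^2N}{\sqrt{kn}},\qquad k\le n.\tag{6}$$

Call $k$ *fit* if $\Gamma_{\eta k}-\Gamma_{\eta(k-1)}\ge\log^{-11}N$. On the same event,

$$\mathbb P[v(n;j)=k\mid\Gamma]\succeq(kN)^{-1/2}\qquad\text{for fit }k<n.\tag{7}$$

By (6), the number of younger neighbors of $k$ has conditional mean $O(\sqrt{N/k}\log^2N)$. For $k<l$, the number of common neighbors younger than $l$ has conditional mean $\preceq\sum_n1/n$. Both counts are sums of independent indicators, and each omits at most $\eta$ nodes. Chernoff's bound gives a).

Again by (6), node $n$ is unclean with probability $\preceq1/n$, row $n$ is open with probability $\preceq\ell_n^-/n$, and column $k$ is open with probability $\preceq\ell_k^+/N$. The last bound uses $\ell_k^+\ge cN$ when $k<m_{\mathcal L}$, and $k\ge cN$ otherwise. Both $s^+$ and $s^-$ enumerate $1,\dots,|\mathcal S|$, so their reciprocals sum to $O(\log N)$. Cauchy-Schwarz gives $\sum_n(ns_n^+)^{-1/2}=O(\log N)$. Markov's inequality now proves b) and c).

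A node is unfit with probability at most $\log^{-11}N$. Hence w.h.p. all hubs are fit, and fit nodes contribute at least half of $\kappa$. Apply (7) and Chernoff's bound to the first slots of the nodes in $\mathcal U$, then discard the unclean nodes. This gives d).

Let $Z_i$ be the total multigraph degree of $\mathcal V$ after step $i$. Let $c_i$ indicate that the slot of step $i$ belongs to a node of $\mathcal V$. By (2),

$$\mathbb E[Z_i\mid\text{past}]=\frac{2i}{2i-1}(Z_{i-1}+c_i),\tag{8}$$

and the conditional variance is at most $1/4$. Thus $\operatorname{Var}Z_i\le\frac i{i-1}\operatorname{Var}Z_{i-1}+\frac14$ for $i\ge2$, and $\operatorname{Var}Z_{\eta N}=O(N\log N)$. Chebyshev's inequality and b) give e). ∎

By (3), it suffices to prove the theorems on the event $1/C_0\le\sigma\le C_0$, for an arbitrary constant $C_0$. Call the target sequence $v$ *typical* if it satisfies these inequalities and Lemma 1, with d) and e) applied to the boundedly many deterministic sets used below and to the hubs. Unless stated otherwise, we fix a typical $v$. Probabilities then refer to the signals, and all estimates are uniform over typical $v$.

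We have $\theta\asymp\nu\asymp N^{-1/2}$ and $\Delta\asymp\sqrt N$. The lower triangle of $G$ has row sums at most $\eta$ and column sums at most $\Delta$. Together with Lemma 1a), this yields

$$\|\theta G\|\le2\theta\sqrt{\eta\Delta}=O(N^{-1/4}),\qquad \phi_k=1-O(\log^{-3}N)\ \text{ for non-hubs}.\tag{9}$$

Let $\mathcal S^+=\mathcal S\cap[m_{\mathcal S},N]$. Let $\mathcal S^\circ$ contain the probed nodes with $|\mathcal S|/4<s_k^-<|\mathcal S|/2$. Define $\mathcal L^+$ and $\mathcal L^\circ$ likewise. These four sets have linear size. Their nodes have labels at least $cN$, and hence degrees $\preceq1$.

**Lemma 2 (Range of the Threshold).** *Both $\sigma_{\rm row}$ and $\sigma_{\rm col}$ lie in $[2-o(1),1+\sqrt2+o(1)]$. Up to $o(1)$, $\sigma^\star$ equals $\sigma_{\rm row}$ if $m_{\mathcal S}<m_{\mathcal L}$, and $\sigma_{\rm col}$ otherwise.*

*Proof:* Evaluating both maxima at $m_{\mathcal S}$ gives the lower bounds. The upper bound for rows follows from $\ell_n^-\le3N$. For non-hub columns it follows from $s_k^-\le k$ and (9). A hub column contributes $(1+2^{-1/2})/\sqrt{\phi_k}+o(1)$, and $\phi_k>1/2$. Finally, the term at $m_{\mathcal S}$ is $1+\sqrt2+o(1)$ in $\sigma_{\rm col}$ if $m_{\mathcal S}<m_{\mathcal L}$, and in $\sigma_{\rm row}$ otherwise. ∎

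## APPENDIX B: USEFUL RESULTS ON THE NOISE

Let $Q=x^\top Hx$, with $x$ standard Gaussian and $H$ symmetric. Then $\operatorname{Var}Q=2\|H\|_F^2$, and diagonalizing $H$ gives the standard bounds (see [15, Ch. 2])

$$\mathbb P\big[|Q-\mathbb EQ|>2\|H\|_F\sqrt t+2\|H\|t\big]\le2e^{-t},\tag{10}$$

$$\log\mathbb Ee^{Q-\mathbb EQ}=\tfrac12\big(1+O(\|H\|)\big)\operatorname{Var}Q\qquad\text{if }\|H\|\le\tfrac14.\tag{11}$$

In particular, $|Q-\mathbb EQ|\preceq\sqrt{\operatorname{Var}Q}$ except with probability $N^{-20}$.

Realize the stationary start as $y_1=(I-A^2)^{-1/2}x_1$, so that $X=[x_1,\dots,x_T]$ has independent standard Gaussian entries. Let $u_i$ be the process obtained from the same $X$ with $D$ in place of $A$. Define

$$\zeta_{kl}=\sum_{i=2}^Tx_{k,i}u_{l,i-1},\qquad w_{kl}=\frac{\zeta_{kl}+\zeta_{lk}}{\nu T(r_k+r_l)}\ \ (k\ne l),\qquad w_k=-\frac{\zeta_{kk}}{\nu Tr_k}.$$

The variable $w_{kl}$ depends only on the rows $X_k,X_l$ of $X$. Give it the *weight* $\phi_{kl}=\phi_k+\phi_l-1\ge1-\rho^2$. For a non-hub $k$, give $w_k$ the weight $1/2$.

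**Lemma 3 (Tails and Extremes).**

*a) Take boundedly many distinct variables $w^{(j)}$ with weights $\phi^{(j)}$, and bounded coefficients $c_j$. Then*

$$\mathbb E\,N^{\sum_jc_jw^{(j)}}\le2N^{\sum_jc_j^2/(4\phi^{(j)})}.$$

*b) Let $\mathcal R,\mathcal K$ be disjoint, and let $\mathcal B\subseteq\mathcal R\times\mathcal K$ have $|\mathcal B|\ge N^c$. For either sign, w.h.p.,*

$$\max_{nk\in\mathcal B}\pm\sqrt{\phi_{nk}}\,w_{nk}\ge\langle|\mathcal B|\rangle-o(1).$$

*c) Take $N^{1-o(1)}$ pairs with a common endpoint, and $0\le t\le1-c$. With probability at least $1-N^{-10}$, at least $N^{1-t^2-o(1)}$ of them satisfy $\sqrt{\phi_{kl}}\,w_{kl}\ge t$.*

*Proof:* The $\zeta_{kl}$ are sums of martingale differences. They are uncorrelated for distinct ordered pairs, with variances $(T-1)r_l$. A variable $w$ of weight $\phi$ thus has variance $(1+O(\log^{-3}N))/(2\phi\log N)$. The matrix of the quadratic form $w\log N$ has norm $O(N^{-1/2})$. Now (11) gives a).

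Write $\zeta_{nk}+\zeta_{kn}=X_nH_{nk}X_k^\top$, where $\|H_{nk}\|=O(1)$. Given the rows of $X$ indexed by $\mathcal K$, these variables are jointly centered Gaussian, and independent for different $n$. For equal $n$, their conditional covariances $X_kH_{nk}^\top H_{nk'}X_{k'}^\top$ are quadratic forms of variance $O(T)$. Hence, except with probability $N^{-17}$, the conditional covariance matrix of the variables $\sqrt{2\phi_{nk}\log N}\,w_{nk}$ is entrywise within $o(1)$ of the identity.

By the Sudakov-Fernique inequality, their maximum has conditional mean at least $(1-o(1))\sqrt{2\log|\mathcal B|}$. By the Gaussian Poincaré inequality, its conditional variance is $O(1)$. This proves b).

For c), condition on the row of the common endpoint. The events in question become independent, each with probability $N^{-t^2-o(1)}$, and Chernoff's bound applies. ∎

For bounded $t\ge0$, part a) gives

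$$\mathbb P[\pm w_{kl}\ge t]\le2N^{-\phi_{kl}t^2}.\tag{12}$$

If $l$ is not a hub, (9) makes this $O(N^{-\phi_kt^2})$. In particular, it is $O(N^{-t^2})$ for pairs without hubs and $O(N^{-t^2/2})$ for pairs with one hub.

## APPENDIX C: EXPANSION OF THE GRANGER ESTIMATOR

**Lemma 4 (Scores).** *W.h.p., uniformly over probed nodes,*

$$\widehat r_k=r_k+O(N^{-1/4}),\qquad z_{kl}=\sigma g_{kl}+w_{kl}+O(\delta^2),$$

*and $|z_k-\sigma d_k-w_k|\preceq N^{-1/4}$ for $k>m_{\mathcal L}$.*

*Proof:* Keep $D$ fixed. Let $Y(B,X)=[y_1,\dots,y_T]$ be generated by $A=D+B$, where $B$ is symmetric with zero diagonal and $\|B\|\le(1-\rho)/2$. Then

$$Y=\sum_{j\ge0}A^j\widetilde XJ^j,$$

where $J$ shifts columns to the right, and $\widetilde X$ is $X$ with its first column multiplied by $(I-A^2)^{-1/2}$. Differentiating the power series shows that $Y$ and its first three derivatives in $B$, in directions of unit operator norm, are uniformly bounded linear maps of $X$. This holds both for the operator norm and for the Frobenius norm on $X$ and $Y$.

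Let $\Lambda=\operatorname{diag}(r_k)_{k\in\mathcal S}$, and set

$$M=\widehat R_1-D_{\mathcal S}\widehat R_0,\qquad V=\widehat R_0-\Lambda,\qquad\text{so that}\quad\widehat A=D_{\mathcal S}+M(\Lambda+V)^{-1}.$$

Write $M^0,V^0$ for their values at $B=0$. With $R_0=(I-A^2)^{-1}=(I-D^2)^{-1}+O(\|B\|)$, we have

$$\mathbb EM=[BR_0]_{\mathcal S},\qquad \mathbb EV=[R_0]_{\mathcal S}-\Lambda .\tag{13}$$

Substitute $u_{k,i}=a_ku_{k,i-1}+x_{k,i}$ in $M^0$. Since all $|u_{k,i}|$ and $|x_{k,i}|$ are $\preceq1$ w.h.p., we get

$$|M^0_{kl}-\zeta_{kl}/T|\preceq1/T\qquad\text{for all }k,l\in\mathcal S.\tag{14}$$

*Step 1: A good event.* For unit vectors $p,q$, the centered quadratic forms $p^\top M^0q$ and $p^\top V^0q$ have matrices of rank $O(T)$ and norm $O(1/T)$. Apply (10) over a $1/4$-net of the sphere, of size at most $9^N$, and use the usual bound on the norm of a Gaussian matrix. Since $\sqrt{N/T}\asymp\delta^2$, the event

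$$\mathcal X=\{\|X\|\le2\sqrt T,\ \|M^0\|+\|V^0\|\le C\delta^2\}$$

has probability at least $1-e^{-N}$. On $\mathcal X$, for $\|B\|\le\delta^2$, both $M$ and $V$ have norm $O(\delta^2)$.

Consider the remainder $\Phi=\widehat A-D_{\mathcal S}-B_{\mathcal S}-M^0\Lambda^{-1}$, which equals

$$\Phi=M\big[(\Lambda+V)^{-1}-\Lambda^{-1}\big]+\big[(M-M^0)\Lambda^{-1}-B_{\mathcal S}\big].\tag{15}$$

*Step 2: Its mean.* Fix $k\ne l$ and let $f(B)=\mathbb E[\Phi_{kl}\mathbb I(\mathcal X)]$. Its first three derivatives are bounded on $\|B\|\le\delta^2$. For a diagonal sign matrix $\Sigma$, we have $Y(\Sigma B\Sigma,\Sigma X)=\Sigma Y(B,X)$. Both $\mathcal X$ and the law of $X$ are invariant under $X\mapsto\Sigma X$. Therefore

$$f(\Sigma B\Sigma)=\Sigma_{kk}\Sigma_{ll}f(B).$$

The only monomials of degree at most two with this symmetry are $b_{kl}$ and $b_{kj}b_{jl}$. Taylor's theorem gives

$$f(B)=c_0b_{kl}+\sum_{j\ne k,l}c_jb_{kj}b_{jl}+O(\|B\|^3),\qquad \max_j|c_j|=O(1).$$

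We claim that $c_0=O(\delta^2)$. The first term of (15) is a product of two $O(\delta^2)$ factors with bounded derivatives, so it contributes $O(\delta^2)$. The derivative of the second term at $B=0$ has mean zero by (13), and is bounded by $C(1+\|X\|^2/T)$. By Cauchy-Schwarz, its expectation over $\mathcal X$ is $O(e^{-N/2})$. This proves the claim.

By the common-neighbor bound and (9),

$$f(\theta G)=O(\delta^2\theta+\theta^2\log^CN+N^{-3/4})=O(\delta^2\theta).$$

*Step 3: Its fluctuations.* Take $B=\theta G$. As functions of $X\in\mathcal X$, the matrices $M$ and $V$ are $O(T^{-1/2})$-Lipschitz, while $M-M^0$ is $O(\|B\|T^{-1/2})$-Lipschitz. By (15), $\Phi_{kl}$ is bounded and $O(\delta^2T^{-1/2})$-Lipschitz on $\mathcal X$ for the Frobenius distance.

Extend it to all $X$ with the same bound and Lipschitz constant. The extension has mean $f(\theta G)+O(e^{-N})$. Gaussian concentration [15, Ch. 5] and a union bound show that, w.h.p., all off-diagonal entries satisfy

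$$\Phi_{kl}=O\big(\delta^2\theta+\delta^2\sqrt{(\log N)/T}\big)=O(\delta^2\theta).$$

With (14), this gives $\widehat a_{kl}=\theta g_{kl}+\zeta_{kl}/(Tr_l)+O(\delta^2\theta)$. By (10) and (13), w.h.p. $\zeta_{kl}/T=O(\theta)$ and $\widehat r_k=r_k+O(N^{-1/4})$ for all $k,l$. Substitution in (1) proves the claim for $z_{kl}$.

*Step 4: Node scores.* We have $z_k=\sigma d_k-M_{kk}/(\nu\widehat r_k)$. Since $B$ has zero diagonal, (13) shows that the quadratic form $M_{kk}-M^0_{kk}$ has mean $O(\theta\sqrt{d_k}\,\|B\|)$. Its matrix has rank $O(T)$ and norm $O(\|B\|/T)$. For $k>m_{\mathcal L}$ we have $d_k\preceq1$, so (10) gives $|M_{kk}-M^0_{kk}|\preceq\theta N^{-1/4}$. Now use (14). ∎

## APPENDIX D: PROOF OF THEOREM 1, PARTS i) AND iii)

There are at most $\eta N$ edges and $N^2$ pairs. Of these, $\preceq\sqrt N$ edges and $\preceq N$ pairs contain a hub, and $\preceq1$ pairs contain two. By (12), w.h.p.,

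$$w\ge-1-\delta\ \text{ on edges},\qquad w\le\sqrt2+\delta\ \text{ on all pairs},\qquad |w|\le\delta\ \text{ on pairs of hubs}.\tag{16}$$

Part iii) follows from (16) and Lemmas 2 and 4.

Now assume $\sigma\ge\sigma^\star+\varepsilon$, and recall Lemma 2. By (16), a pair of hubs passes the threshold of the rule in use exactly when it is an edge. We omit such pairs from the union bounds below.

### A. Ranking

We claim that, w.h.p., *each probed edge has a larger score than every disconnected probed pair with which it shares a non-hub endpoint.*

Let $w,w'$ be their noise variables, with weights $\phi,\phi'$. A violation requires $w'-w\ge t\triangleq2+\varepsilon/2$. By (16), we may also require $w\ge-1-\delta$. Bound the indicator of this event by $N^{2(w'-w-t)}$ if the edge has no hub, and by $N^{2(w'-w-t)+w+1+\delta}$ otherwise.

By Lemma 3a), the two expectations are $O(N^{1+1/\phi'-2t})$ and $O(N^{3/2+\delta+1/\phi'-2t})$. For a given edge, the sum of $N^{1/\phi'}$ over competing pairs is $\preceq N^2$. The expected number of violations is therefore

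$$\preceq\big(N\cdot N+\sqrt N\cdot N^{3/2+\delta}\big)N^{2-2t}\to0 .$$

### B. Row Rule

An edge in row $n$ can miss the threshold only if $w_{nk}\le-\langle s_n^+\rangle-\varepsilon/2$. This has probability $O(N^{-c}/s_n^+)$ if $k$ is not a hub, and $O(N^{-c}/\sqrt{s_n^+})$ otherwise. Each row has at most $\eta$ edges. By the first sum in Lemma 1c), w.h.p. no edge misses.

A disconnected pair can pass only if $w_{nk}\ge\langle s_n^+\ell_n^-\rangle+\delta$. The expected number of such pairs in open rows is

$$\preceq N^{-\delta^2/2}\sum_{\text{open }n}\bigg(\frac n{s_n^+\ell_n^-}+\frac1{\sqrt{s_n^+\ell_n^-}}\bigg)\to0 .$$

Here we used Lemma 1c) and the fact that the second summand is at most the first plus $1/n$. Open rows are thus decoded correctly. Every other row contains exactly $\eta$ probed edges, and these have the largest scores by the ranking claim.

### C. Column Rule

An edge in column $k$ can fail to be a candidate only if

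$$\sqrt{\phi_k}\,w_{nk}\le-\langle s_k^-\sqrt{N/k}\,\rangle-\varepsilon/2.$$

The expected number of such edges is $\preceq N^{-c}\sum_kd_k/(s_k^-\sqrt{N/k})$, which vanishes by Lemma 1a).

A disconnected candidate requires $\sqrt{\phi_k}\,w_{nk}\ge\langle s_k^-\ell_k^+\rangle+\delta$. The expected number of such pairs in open columns is $\preceq N^{-\delta^2}$, by Lemma 1c). This settles all columns $k<m_{\mathcal L}$.

Next, the set $\mathcal V$ defining $\widehat\sigma$ has linear size, and $\sum_{k\in\mathcal V}w_k$ has variance $o(N)$. Lemmas 1e) and 4 give $|\widehat\sigma-\sigma|\preceq N^{-1/4}$ w.h.p.

For $n>k>m_{\mathcal L}$, Lemma 3a) gives $\mathbb P[\pm(2w_{nk}+w_k)\ge t]=O(N^{-t^2/6})$. Thus, w.h.p.,

$$2w_{nk}+w_k\ge-\sqrt6-\delta\ \text{ on edges},\qquad 2w_{nk}+w_k\le\sqrt{12}+\delta\ \text{ on all such pairs}.$$

Let $q\preceq1$ be the number of probed edges in column $k>m_{\mathcal L}$. By the ranking claim, they are the first $q$ candidates.

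- If $k$ is clean, then $d_k\ge\eta+q$. For $j\le q$, the second statistic in (5) is at least $3\sigma-\sqrt6-o(1)>7/2$, so all edges are accepted.
- The columns of unclean nodes $k>m_{\mathcal L}$ contain $\preceq1$ edges in total. W.h.p. all of these have $|w|\le\delta$ and pass the first test in (5).
- A disconnected candidate lies in a column that is not open, so $d_k=\eta+q$ and $j\ge q+1$. Its two statistics are at most $\sqrt2+o(1)<3/2$ and $\sqrt{12}+o(1)<7/2$, so it is rejected. ∎

## APPENDIX E: SWITCHINGS THROUGH LATENT NODES

Write $n\to k$ for a slot of $n$ with target $k<n$. For distinct probed nodes $n,n',k,k'$ and latent nodes $h,h'$, consider three *moves* $v\mapsto v'$:

- *Row switch:* $(n\to k,\ h'\to k')$ becomes $(n\to k',\ h'\to k)$.
- *Column switch:* $(n\to k,\ n'\to h)$ becomes $(n\to h,\ n'\to k)$.
- *Rotation:* $(n\to k,\ n'\to h,\ h'\to k')$ becomes $(n\to h,\ n'\to k',\ h'\to k)$.

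A move is *admissible* if the owner of each affected slot is clean, and its new target is older than it and not already adjacent to it. Set $n'=n$ for a row switch and $k'=k$ for a column switch. An admissible move then changes $G_{\mathcal S}$ by deleting $nk$ and adding $n'k'$. It preserves all degrees, and hence $D$ and $\theta$.

It also preserves the prior probability $\pi(v)$. The denominators in (2) are fixed, and the numerators of loop steps depend only on the positions of the loops. The successive selections of a node by younger nodes have consecutive numerators, starting from $\eta$ plus its number of loops. A move changes neither the loops nor the number of such selections.

Let $p_v$ be the density of the probed signals $\mathbf y$ given $v$.

**Lemma 5 (Change of Measure).** *For each label $b$ in a finite set, let $K_b(v,v')\ge0$ be supported on admissible moves, with $\sum_vK_b(v,v')\le1$ for all $v'$. Define*

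$$F_b=\sum_{v'}K_b(v,v')\frac{p_{v'}(\mathbf y)}{p_v(\mathbf y)}.$$

*For any set of labels $\mathcal I(\mathbf y)$, we have $\mathbb E\sum_{b\in\mathcal I}F_b\le\mathbb E|\mathcal I|$ under the unconditional law of $(v,\mathbf y)$.*

*Proof:* Since moves preserve $\pi$, the left-hand side equals

$$\int\sum_{b\in\mathcal I(\mathbf y)}\sum_{v'}\pi(v')p_{v'}(\mathbf y)\sum_vK_b(v,v')\,d\mathbf y\le\mathbb E|\mathcal I|.\qquad∎$$

**Lemma 6 (Likelihood Ratios).** *W.h.p., uniformly over admissible moves,*

$$\log_N\frac{p_{v'}(\mathbf y)}{p_v(\mathbf y)}=\sigma\phi_{n'k'}(2w_{n'k'}-\sigma)-\sigma\phi_{nk}(2w_{nk}+\sigma)+o(1).$$

*Proof:* The precision matrix $\Omega$ of the complete trajectory has quadratic form

$$\sum_{i=1}^T\|y_i\|^2+\sum_{i=2}^{T-1}y_i^\top A^2y_i-2\sum_{i=2}^Ty_i^\top Ay_{i-1}.$$

Its spectrum lies in $[(1-\rho)^2,(1+\rho)^2]$, because the inverse spectral density of the process obeys these bounds. The precision matrix of $\mathbf y$ is the Schur complement

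$$P=\Omega_{\mathcal{SS}}-\Omega_{\mathcal{SL}}\Omega_{\mathcal{LL}}^{-1}\Omega_{\mathcal{LS}}.$$

After the move, $A'=A+\theta E$, where $E$ is symmetric with at most twelve nonzero entries, each $\pm1$. Hence $\Omega'-\Omega$ and $P'-P$ have operator norm $O(\theta)$ and Frobenius norm $O(\theta\sqrt T)=O(\sqrt{\log N})$. Let $W$ be the centered version of $-\frac12\mathbf y^\top(P'-P)\mathbf y$. Expanding the log-determinant gives

$$\log(p_{v'}/p_v)=W-\tfrac12\operatorname{Var}W+O(\theta\log N).\tag{17}$$

We make three replacements in $W$. By (9), each changes the matrix of the quadratic form by $O(N^{-1/4}\sqrt{\log N})$ in Frobenius norm.

1. Replace $P'-P$ by $(\Omega'-\Omega)_{\mathcal{SS}}$. Every omitted term contains a factor $\Omega_{\mathcal{SL}}$ or $\Omega'_{\mathcal{SL}}$, or a transpose, and these have norm $O(N^{-1/4})$.
2. Replace $A'^2-A^2$ by $\theta(DE+ED)$.
3. Replace $y$ by $u$. As linear maps of $X$, they differ by $O(\|\theta G\|)$, as shown in Appendix C.

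With $u_i$ restricted to $\mathcal S$, the resulting form is

$$\theta\sum_{i=2}^Tu_i^\top E_{\mathcal S}u_{i-1}-\theta\sum_{i=2}^{T-1}u_i^\top D_{\mathcal S}E_{\mathcal S}u_i=W_0+\theta u_1^\top D_{\mathcal S}E_{\mathcal S}u_1,$$

where

$$W_0=\theta\sum_{j,l\in\mathcal S}E_{jl}\zeta_{jl}=2\sigma(\phi_{n'k'}w_{n'k'}-\phi_{nk}w_{nk})\log N .$$

Thus $\operatorname{Var}(W-W_0)\preceq N^{-1/2}$. There are $O(N^3)$ moves, so (10) gives $W=W_0+o(1)$ for all of them w.h.p. Moreover,

$$\tfrac12\operatorname{Var}W=\tfrac12\operatorname{Var}W_0+o(1)=\sigma^2(\phi_{nk}+\phi_{n'k'})\log N+o(1).$$

Substitute in (17). ∎

All $w_{kl}$ are $O(1)$ w.h.p., by (12). When both weights equal $\phi+o(1)$, Lemma 6 therefore reads

$$p_{v'}/p_v=N^{2\sigma\phi(w_{n'k'}-w_{nk}-\sigma)+o(1)}.\tag{18}$$

**Lemma 7 (Flexible Edges).** *We have $|G_{\mathcal S}|\succeq N$. All but $\preceq N^{1-\delta/2}$ probed edges $nk$ are flexible, in the following sense. The degree $d_k$ is $N^{o(1)}$, and $N^{1-o(1)}$ admissible switches delete $nk$ and add distinct pairs with a common endpoint. Neither $nk$ nor these pairs contain a hub.*

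*Proof:* The first claim is Lemma 1d) for $\mathcal S^+$ and $\mathcal S^\circ$.

Put $j_0=\lfloor N^{1-\delta}\rfloor$. Let $\mathcal K$ contain the probed nodes with $j_0<s_k^-\le2j_0$, and let $\mathcal R$ contain the $j_0$ youngest probed nodes. By Lemma 1a) and b), all but $\preceq N^{1-\delta/2}$ probed edges have $n$ clean and $\max\mathcal K<k<n<\min\mathcal R$. Fix such an edge. All nodes with label above $j_0$ are non-hubs of degree $N^{o(1)}$.

If $k<m_{\mathcal L}$, apply Lemma 1d) to $\mathcal L^+$ and $\mathcal K$. By the degree bound, $N^{1-o(1)}$ nodes $k'\in\mathcal K$ have a clean neighbor $h'\in\mathcal L^+$. Only $N^{o(1)}$ of them have $k'$ adjacent to $n$ or $h'$ adjacent to $k$. The others give admissible row switches.

If $k>m_{\mathcal L}$, apply Lemma 1d) to $\mathcal R$ and $\mathcal L^\circ$. Then $N^{1-o(1)}$ clean nodes $n'\in\mathcal R$ have a neighbor $h\in\mathcal L^\circ$. Only $N^{o(1)}$ of them have $n'$ adjacent to $k$ or $h$ adjacent to $n$. The others give admissible column switches. ∎

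## APPENDIX F: PROOF OF THEOREM 1, PART ii)

Use graphs $g$ on $\mathcal S$ as labels in Lemma 5. For an admissible move from a sequence with $G_{\mathcal S}(v)=g$, set $K_g(v,v')=1/\eta$ for a column switch, and $K_g(v,v')=1/(\eta d_k)$ for the other two types. All other values are zero.

Given $g$ and $v'$, the deleted pair, the added pair and the type of the move are determined. To recover $v$, it remains to choose a slot of $n$ and, except for a column switch, a neighbor $h'$ of $k$. Hence $\sum_vK_g(v,v')\le1$.

Write $F=F_{G_{\mathcal S}(v)}$. Lemma 5 with $\mathcal I=\{\widehat G\}$ gives the unconditional bound

$$\mathbb P[\widehat G=G_{\mathcal S},\ F\ge N^c]\le N^{-c}.$$

It thus suffices to prove $F\ge N^c$ w.h.p., for each typical $v$ with $\sigma\le\sigma^\star-\varepsilon$. Put $\alpha=\varepsilon/4$.

### A. The Case $\sigma\le2-\alpha$

By Lemmas 1d) and 7, $\succeq N$ flexible edges join $\mathcal S^+$ to $\mathcal S^\circ$. By Lemma 3b), one of them has $w_{nk}\le-1+\alpha/3$. By Lemma 3c) and a union bound, every flexible edge has a switch with $w_{n'k'}\ge1-\alpha/3$. Then (18) gives $F\ge N^{2\sigma\alpha/3-o(1)}$.

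### B. The Case of a Limiting Hub

Suppose $m_{\mathcal L}<m_{\mathcal S}$, and some probed hub $k$ satisfies $\sigma\le(1+2^{-1/2})/\sqrt{\phi_k}-\alpha$. By Lemma 1d), $k$ has $\succeq\sqrt N$ clean neighbors $n\in\mathcal S^+$. By Lemma 3b), one of them has $\sqrt{\phi_k}\,w_{nk}\le-2^{-1/2}+\alpha/4$.

Also, $\succeq N$ clean nodes $n'\in\mathcal S^+$ have a neighbor $h\in\mathcal L^\circ$. For each $n$, all but $O(\sqrt N)$ of them give admissible column switches. By Lemma 3c), simultaneously for all $n$, one of these has $\sqrt{\phi_k}\,w_{n'k}\ge1-\alpha/4$. Since $\phi_k>1/2$, we get $w_{n'k}-w_{nk}-\sigma\ge\alpha/4$. This switch has coefficient $1/\eta$ in $F$, so (18) gives $F\ge N^c$.

### C. The Remaining Case

Now $\sigma>2-\alpha$, so $\sigma^\star\ge2+3\alpha$. If $m_{\mathcal L}<m_{\mathcal S}$, every hub term in $\sigma_{\rm col}$ is at most $\sigma+\alpha+o(1)$, so the maximum is attained at a non-hub.

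*Step 1: Deterministic sets.* If $m_{\mathcal S}<m_{\mathcal L}$, let $n_0$ maximize $\langle s_n^+\rangle+\langle s_n^+\ell_n^-\rangle$ over $\mathcal S^+$. This restriction loses only $o(1)$, because $\ell_n^-$ is nondecreasing and $s^+_{m_{\mathcal S}}\ge cN$. Set

$$\mathcal R=\mathcal S\cap[n_0,N],\quad\mathcal K=\mathcal S^\circ,\quad\mathcal H=\mathcal L\cap[1,n_0),\quad\mathcal H'=\mathcal L^+,$$

$$d_0=1,\qquad N_{\rm del}=s_{n_0}^+,\qquad N_{\rm add}=s_{n_0}^+\ell_{n_0}^-.$$

If $m_{\mathcal L}<m_{\mathcal S}$, let $k_0$ maximize $\langle s_k^-\sqrt{N/k}\,\rangle+\langle s_k^-\ell_k^+\rangle$ over probed $k<m_{\mathcal S}$. The restriction again loses $o(1)$, because $\sqrt{N/k}$ and $\ell_k^+$ are nonincreasing. Let $\mathcal K$ be the largest of the sets $\mathcal S\cap[1,k_0]\cap[2^j,2^{j+1})$, and set

$$\mathcal R=\mathcal S^+,\quad\mathcal H=\mathcal L^\circ,\quad\mathcal H'=\{h\in\mathcal L^+:h>\max\mathcal K\},$$

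$$d_0=\sqrt{N/2^j},\qquad N_{\rm del}=|\mathcal K|d_0,\qquad N_{\rm add}=|\mathcal K|(1+|\mathcal H'|).$$

Here $|\mathcal K|\succeq s_{k_0}^-$, $d_0\ge\sqrt{N/k_0}$ and $1+|\mathcal H'|\ge\ell_{k_0}^+/2$.

In both constructions, $\mathcal K$ and $\mathcal H$ are older than $\mathcal R$, and $\mathcal K$ is older than $\mathcal H'$. Degrees in $\mathcal K$ are $\preceq d_0$. Moreover,

$$\langle N_{\rm del}\rangle+\langle N_{\rm add}\rangle\ge\sigma^\star-o(1)\ge2+2\alpha .\tag{19}$$

We have $N_{\rm del}\le N$ and $N_{\rm add}\le3NN_{\rm del}$. Since $\sqrt{9/16}+\sqrt{25/16}=2$, (19) forces

$$N_{\rm add}\ge N^{1+2\alpha},\qquad N_{\rm del}\ge N^{9/16}.\tag{20}$$

In the second construction this gives $2^j\ge|\mathcal K|\ge N^{2\alpha}$. So neither construction has hubs in $\mathcal R\cup\mathcal K$. Split $\mathcal R$ into deterministic halves $\mathcal R_1,\mathcal R_2$, and $\mathcal K$ into $\mathcal K_1,\mathcal K_2$.

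*Step 2: A pair to add.* Let $\mathcal R^*$ contain the clean nodes of $\mathcal R_1$ with a neighbor in $\mathcal H$. Let $\mathcal K^*$ contain the nodes of $\mathcal K_1$ with at least $d_0/\log^{C_1}N$ clean neighbors in $\mathcal H'$, for a large constant $C_1$. We claim that $|\mathcal R^*||\mathcal K^*|\succeq N_{\rm add}$.

In the first construction, Lemma 1d) and the degree bound give $|\mathcal R^*|\succeq N_{\rm add}/N$ and $|\mathcal K^*|\succeq N$.

In the second, Lemma 1d) gives $|\mathcal R^*|\succeq N$, and $\succeq d_0N_{\rm add}/N$ edges from clean nodes of $\mathcal H'$ to $\mathcal K_1$. If $\max\mathcal K>m_{\mathcal L}$, then $d_0=O(1)$ and all these edges end in $\mathcal K^*$. Otherwise $N_{\rm add}/N\asymp|\mathcal K|$, and for large $C_1$ at least half end in $\mathcal K^*$. In either case the degree bound gives $|\mathcal K^*|\succeq N_{\rm add}/N$, proving the claim.

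The graph has at most $\eta N$ edges. By (20), $\mathcal R^*\times\mathcal K^*$ therefore contains $\succeq N_{\rm add}$ disconnected pairs. By Lemma 3b), the one with the largest noise satisfies, w.h.p.,

$$w_{n'k'}\ge\langle N_{\rm add}\rangle-\alpha.$$

Let $h$ be the oldest neighbor of $n'$ in $\mathcal H$, and let $\mathcal J$ be the set of clean neighbors of $k'$ in $\mathcal H'$. These choices depend on $X$ only through its rows in $\mathcal R_1\cup\mathcal K_1$. Condition on those rows.

*Step 3: An edge to delete.* By Lemma 1d), $\succeq N_{\rm del}$ edges $nk$ join clean nodes of $\mathcal R_2$ to $\mathcal K_2$. Discard those for which $n$ is adjacent to $h$, or $k$ is adjacent to more than half of $\mathcal J$.

Each node of $\mathcal J$ has $\eta$ older neighbors, so the second condition concerns at most $2\eta$ nodes $k$. We thus discard at most $3\eta\Delta=O(\sqrt N)$ edges, and $\succeq N_{\rm del}$ remain by (20). Their noise variables are independent of the conditioning. By Lemma 3b), w.h.p. one of them has

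$$w_{nk}\le-\langle N_{\rm del}\rangle+\alpha .$$

At least $|\mathcal J|/2\succeq d_k$ choices of $h'\in\mathcal J$ give admissible rotations that delete $nk$ and add $n'k'$. By (19), $w_{n'k'}-w_{nk}-\sigma\ge2\alpha-o(1)$. By (18), each of these rotations has likelihood ratio at least $N^{2\sigma\alpha}$. Hence $F\succeq N^{2\sigma\alpha}$, which completes the proof. ∎

## APPENDIX G: PROOF OF THEOREM 2

For i), Lemma 4 shows that, w.h.p., a false edge requires $w\ge1+\delta$ and a missed edge requires $w\le-\varepsilon/2$. By (12), the expected numbers of such pairs and edges are $\preceq N^{1-2\delta}$ and $\preceq N^{1-c}$, respectively. Both are negligible compared with $|G_{\mathcal S}|\succeq N$, so Markov's inequality applies.

For ii), an output with more than $2\eta N$ edges has error above one. Replacing such outputs by the empty graph, we may assume $|\widehat G|\le2\eta N$.

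Use pairs $e=nk$ as labels in Lemma 5. Set $K_e(v,v')=1/(\eta d_k)$ for each admissible row or column switch deleting $e$, and zero otherwise. Given $e$ and $v'$, the sequence $v$ is determined by a slot of $n$ and a clean neighbor of $k$. Hence $\sum_vK_e(v,v')\le1$, and unconditionally

$$\mathbb E\sum_{e\in\widehat G}F_e\le2\eta N .$$

Thus, w.h.p., at most $N^{1-\varepsilon/4}$ edges of $\widehat G$ have $F_e\ge N^{\varepsilon/2}$.

Now fix a typical $v$ with $\sigma\le1-\varepsilon$. By Lemma 7 and (12), w.h.p. all but $o(|G_{\mathcal S}|)$ probed edges are flexible and have $w_{nk}\le\delta$. By Lemma 3c), each of them has $N^{1-\sigma^2-o(1)}$ switches with $w_{n'k'}\ge\sigma$. Equation (18) then gives

$$F_e\ge N^{1-\sigma^2-o(1)}\ge N^{\varepsilon/2}.$$

Consequently $|\widehat G\cap G_{\mathcal S}|=o(|G_{\mathcal S}|)$, and $\operatorname{err}(\widehat G)\ge1-o(1)$. ∎
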